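# When Is Meta-Learning Sample-Size Free? Minimax Rates from the Stability Profile of the Inner-Task Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Support/query (S/Q) training on $n$ tasks has an $O(1/\sqrt n)$ guarantee that does not depend on the inner-task sample size $m$. We determine when this rate is optimal and what replaces it otherwise. To any inner-task algorithm we attach a *stability profile*, which records how its loss changes as blocks of $1,2,4,\dots$ support examples are removed. For bounded losses, a family of $K$ inner-task algorithms and one query per training task, we find the minimax expected excess transfer error for every profile, up to universal constants. It is attained by a randomized strategy that uses $O(\log m)$ nested S/Q splits per task and also updates the meta-parameter on the support set of the test task.

For order-invariant algorithms with task-averaged hypothesis stability $\beta\in[1/m,1]$, put $L=\ln K/(n+1)$. If $\ln K\ge C\ln^3(e/\beta)$, the minimax rate for any number of queries is the smaller of $1$ and

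$$\sqrt{\beta L\,\ln\big(e+\min\{L/\beta,\ 1/(\beta L)\}\big)}.$$

In particular, the best of $K$ nearest-neighbor embeddings can be matched at rate $\tilde O(\sqrt{\ln K/(nm)})$, in expectation and with high probability, without any assumption on the task distribution. The results are statistical, and we make no claim of computational efficiency.

## 1 Introduction

A meta-algorithm observes $n$ tasks and returns an inner-task algorithm, which must learn a new task from $m$ examples. Chen et al. [1] showed that its guarantee depends on the training strategy. For S/Q training they obtain a generalization bound of $O(1/\sqrt n)$, free of $m$. For leave-one-out (LOO) training they obtain $O(1/\sqrt n+\beta)$, where $\beta$ is the stability of the inner-task algorithm. They point out that an upper bound cannot show that $m$ is really irrelevant, and they study that question by experiment.

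We ask what the best possible strategy achieves. Strategies with different training losses have different generalization gaps, so we compare them by *excess transfer error*. This is the amount by which the output is worse than the best member of a given family, when both receive the same $m$ examples.

The answer is that inner-task stability *multiplies* the $1/\sqrt n$ term. The sample-size free rate is optimal for arbitrary inner-task algorithms. It is far from optimal for algorithms that are stable even on average, such as nearest neighbors and prototypical networks.

**Key intuition.** The $1/\sqrt n$ term comes from variation between tasks, and it is unavoidable if the meta-parameter is fixed before the test task arrives. It can be avoided by validating each candidate on the test task itself, but all $m$ examples of that task are needed for fitting. We therefore write the final loss as a telescoping sum over shorter and shorter prefixes of the support set, and validate each increment on examples it has not seen. Increments near the end have few validation examples, but for a stable algorithm they are also small. Our lower bounds show that the resulting cost, a sum over all scales, cannot be reduced.

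Table 1: Expected excess transfer error for $K$ order-invariant algorithms with hypothesis stability $\beta\ge1/m$. Here $L=\ln K/(n+1)$ and $X=\min\{L/\beta,1/(\beta L)\}$. The first two rows are the finite-family forms of the bounds in [1].

| Strategy | Inner fits per task and candidate | Bound |
|---|---|---|
| S/Q | $1$ | $\sqrt L$ |
| LOO | $m$ | $\sqrt L+\beta$ |
| Nested S/Q (Theorem 1) | $O(\log m)$ | $\sqrt{\beta L\ln(e/\beta)}$ |
| Nested S/Q with LOO (Theorem 4) | $O(m)$ | $\sqrt{\beta L\ln(e+X)}$ |

The last row is minimax optimal when $\ln K\ge C\ln^3(e/\beta)$ or $L\le\beta$. Theorem 3 gives the minimax rate for arbitrary profiles, without order invariance, when each training task has one query.

## 2 Related Work

Stability bounds for meta-learning begin with Maurer [2] and were developed for S/Q training in [1, 3, 4]. For general bounded losses these bounds keep a term of order $1/\sqrt n$. Dependence on the product $nm$ is known for shared representations under task diversity [5, 6]. Aliakbarpour et al. [7] avoid diversity by reducing improper meta-learning to multitask learning, and we borrow their idea of training on the test task. These results compare with the best hypothesis for each task, so they contain an inner-task term that does not vanish as $n\to\infty$. Ours contain no such term. Test-time training on leave-one-out tasks has been used empirically in [8].

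In single-task learning, hypothesis stability controls the variance of the LOO error [9, 10]. This gives a polynomial dependence on the confidence level, and hence on $K$. The exponential bounds of [10, 11] require uniform stability, which nearest neighbors and prototypical networks lack. The closest precursor of our estimator is the speculate-correct method of Bax et al. [12], which gives exponential bounds for $k$-nearest neighbors by successively correcting a hold-out estimate. Lower bounds are known for black-box tests of an algorithm's risk [13] and for $k$-fold cross-validation [14]. Ours apply to every meta-algorithm, even one that knows the candidates completely.

Several tools are borrowed:

- The telescoping sum is that of multilevel Monte Carlo [15]. Dyadic decompositions also appear in [11].
- The quadratic correction is from the Prod algorithm [16], and our meta-algorithm is a progressive mixture [17].
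- The high-probability version adapts the shifted loss of [18].
- The lower bounds use additive secret sharing [19], random hypergraphs in the style of Talagrand [20], and information-density arguments from channel coding [21].

## 3 Preliminaries

**Single-task learning.** A task is a distribution $\mathcal D$ on a domain $\mathcal Z$, and $\mathcal Df$ denotes $\mathbb E_{z\sim\mathcal D}f(z)$. The loss $l(h,z)$ lies in $[0,1]$. An inner-task algorithm $A$ maps a sequence $S_t=(z_1,\dots,z_t)$ with $0\le t\le m$ to a hypothesis. It is *symmetric* if it ignores the order of the sequence. All maps are assumed measurable, and $c,C$ denote positive universal constants.

**Meta-learning.** An episode consists of a task $\mathcal D\sim\tau$, a support set $S_m\sim\mathcal D^m$ and a query $z_{m+1}\sim\mathcal D$. Only the examples are observed. The transfer error is

$$\mathcal R(A,\tau)=\mathbb E\,l(A(S_m),z_{m+1}).$$

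A meta-algorithm knows a family $\{A_\theta:\theta\in\Theta\}$ and observes $n\ge0$ independent episodes. It returns an $m$-shot algorithm $\hat A$, which may be randomized and need not belong to the family. Its excess transfer error is $\mathcal R(\hat A,\tau)-\inf_\theta\mathcal R(A_\theta,\tau)$. When $|\Theta|=K\ge2$ we write $L=\ln K/(n+1)$.

Allowing $\hat A$ outside the family is essential. Take the two constant classifiers, and tasks that are either all positive or all negative. Choosing the better classifier in advance amounts to finding the bias of a coin, so it costs $\Omega(1/\sqrt n)$ for every $m$.

Let $J=\lfloor\log_2m\rfloor$ and $t_j=m+1-2^j$. For a given algorithm and $0\le j\le J$, define

$$f_j(z)=l(A(S_{t_j}),z),\qquad \Delta_j=f_j-f_{j+1},\qquad f_{J+1}=0 .$$

Then $f_0=\sum_j\Delta_j$ is the loss of the $m$-shot hypothesis.

**Definition 1** (Stability profile). *An algorithm has profile $\delta=(\delta_0,\dots,\delta_J)\in[0,1]^{J+1}$ under $\tau$ if $\mathbb E\,\mathcal D|\Delta_j|\le\delta_j$ for all $j$. We always take $\delta_J=1$, and we set*

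$$\Psi_\delta(\eta)=\sum_{j=0}^J\delta_j\min\{1,\eta2^{-j}\}.$$

Every algorithm has a profile, so this is not a restriction.

**Definition 2** (Hypothesis stability). *A symmetric algorithm has hypothesis stability $\beta$ under $\tau$ if, for all $m/2<t\le m$,*

$$\mathbb E\,\big|l(A(S_t),z_{m+1})-l(A(S_{t-1}),z_{m+1})\big|\le\beta .$$

This is the notion of [10] that [1, Definition 5] uses for prototypical networks, here averaged over tasks.

## 4 Excess Transfer Error of Meta-Algorithms with Nested S/Q Training

**Nested S/Q training strategy.** Let $B_0=\{m+1\}$ and $B_j=\{t_j+1,\dots,t_{j-1}\}$ for $1\le j\le J$. These blocks are disjoint, with sizes $b_0=1$ and $b_j=2^{j-1}$. The function $\Delta_j$ depends only on examples that precede $B_j$.

Fix $0<\eta\le b_J/2$, and let $j_0$ be the first index with $b_{j_0}\ge2\eta$. The training score of $A_\theta$ on an episode is

$$G(\theta)=\sum_{j=j_0}^J\frac1{b_j}\sum_{t\in B_j}\Big(\Delta_j(z_t)+\frac{\eta}{b_j}\Delta_j(z_t)^2\Big).\tag{1}$$

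Write $G=G^s+G^q$, where $G^q$ is the term $j=0$, or zero if $j_0>0$. The part $G^s$ uses only the support set, so it is available at test time.

For a distribution $P$ on $\Theta$, define an inner-task algorithm $A_P$ as follows. Given a support set, it draws $\theta$ from the distribution proportional to $e^{-\eta G^s(\theta)}P(d\theta)$ and returns $A_\theta(S_{t_{j_0}})$.

Meta-training is episodic. Starting from a prior $P_1$, it sets $P_{i+1}\propto e^{-\eta G_i}P_i$, where $G_i$ is the score on episode $i$. The output $\hat A$ runs $A_{P_I}$ with $I$ uniform on $\{1,\dots,n+1\}$.

### 4.1 Upper Bounds via the Stability Profile

**Theorem 1.** *Take any family and any $\tau$, and let $\delta(\theta)$ be a profile of $A_\theta$. For every distribution $Q$ on $\Theta$ that does not depend on the data,*

$$\mathbb E\,\mathcal R(\hat A,\tau)\le\mathbb E_{\theta\sim Q}\big[\mathcal R(A_\theta,\tau)+4\Psi_{\delta(\theta)}(\eta)\big]+\frac{\mathrm{KL}(Q\|P_1)}{\eta(n+1)}.$$

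Only the profile of the comparator matters, and the other candidates may be arbitrarily unstable. For $\eta>b_J/2$ we have $4\Psi_\delta(\eta)\ge1$, so the bound holds for any output. We may therefore optimize over all $\eta>0$.

A damped update gives a guarantee with high probability.

**Theorem 2.** *Let $|\Theta|=K\ge2$, $n\ge1$ and $\eta>0$. There is a meta-algorithm with the following property. For every $\tau$, every fixed $\theta$ with profile $\delta$ and every $\zeta\in(0,1)$, with probability at least $1-\zeta$ over the training episodes,*

$$\mathcal R(\hat A,\tau)\le\mathcal R(A_\theta,\tau)+4\Psi_\delta(\eta)+\frac{24\ln(K(n+1))\ln(e/\zeta)}{\eta n}.$$

Neither bound has an additive $1/\sqrt n$ term, although transfer errors generally cannot be *estimated* more accurately than that. Both theorems are proved in Appendix A.

### 4.2 Main Result

Define the minimax excess transfer error

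$$\mathcal E(\delta)=\sup_{\mathcal Z,\,l,\,\{A_\theta\}}\ \inf_{\hat A}\ \sup_\tau\ \Big(\mathbb E\,\mathcal R(\hat A,\tau)-\min_\theta\mathcal R(A_\theta,\tau)\Big).$$

The family has $K$ members, and the infimum is over all meta-algorithms. The last supremum is over task distributions under which every member has profile $\delta$.

**Theorem 3** (Minimax rate for every profile). *With one query per training task, for all $m\ge1$, $n\ge0$, $K\ge2$ and every profile $\delta$,*

$$\mathcal E(\delta)\asymp\min\Big\{1,\ \inf_{\eta>0}\Big[\frac L\eta+\Psi_\delta(\eta)\Big]\Big\},$$

*with universal constants. The lower bound holds already for binary classification with randomized classifiers.*

The upper bound is Theorem 1 with a uniform prior. The lower bound is proved in Appendix B. Evaluating the sum gives Table 2.

Table 2: Minimax rates for some profiles, each capped at $1$.

| Profile for $j<J$ | Rate |
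|---|---|
| $\delta_j=1$ (arbitrary algorithms) | $\sqrt L$ |
| $\delta_j=\mathbf 1\{j\ge i\}$ (the last $2^i-1$ examples are unused) | $\sqrt{L/2^i}$ |
| $\delta_j=\sqrt{2^j/m}$ | $\min\{L^{1/2}m^{-1/4},\ (L/m)^{1/3}\}$ |
| $\delta_j=2^j/m$ | $\sqrt{(L/m)\ln(e+m/(1+L))}$ |

The first row shows that, without stability, the sample-size free rate cannot be improved at any $m$. The third row shows that the exponent of $n$ need not be $1/2$.

## 5 The Role of Leave-One-Out Training

Suppose an algorithm has hypothesis stability $\beta\in[1/m,1]$. Then it has the profile

$$\delta_j=\min\{1,4\beta2^j\}.\tag{2}$$

Indeed, if $j<J$ and $t_{j+1}\ge m/2$, we sum $2^j$ one-step changes. Otherwise $2^j>m/4$ and the right side equals $1$. Splitting the sum at $2^j=\eta$ and $2^j=1/\beta$ gives

$$\Psi_\delta(\eta)\le C\beta\eta\,\ln\Big(e+\frac1{\beta\max\{1,\eta\}}\Big).\tag{3}$$

Theorem 1 therefore yields the rate $\sqrt{\beta L\ln(e/\beta)}$.

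The algorithms in the proof of Theorem 3 depend on the order of the examples. For symmetric algorithms the LOO error has variance $O(\beta)$ about the true risk, which suggests that the logarithm could be removed. This turns out to be only partly true. LOO can replace the blocks larger than about $\eta^2$, but the cost of the scales between $\eta$ and $\eta^2$ remains.

Define $\mathcal E_q^{\rm sym}(\beta)$ like $\mathcal E(\delta)$, but for families of symmetric algorithms that all have hypothesis stability $\beta$, and with $q$ queries per training task. The value $q=\infty$ means that the training tasks are revealed completely.

**Theorem 4** (Minimax rate under hypothesis stability). *Let $m\ge1$, $n\ge0$, $K\ge2$, $\beta\in[1/m,1]$ and $1\le q\le\infty$. Put $X=\min\{L/\beta,1/(\beta L)\}$. Then*

$$\mathcal E_q^{\rm sym}(\beta)\le C\min\big\{1,\sqrt{\beta L\ln(e+X)}\big\}.$$

*There is a universal $C_0$ such that the matching lower bound holds whenever $\ln K\ge C_0\ln^3(e/\beta)$ or $L\le\beta$.*

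With many tasks, $n+1\ge\ln K/\beta$, the rate is exactly $\sqrt{\beta L}$. With fewer tasks and a large family a logarithm appears, and no number of queries removes it. The proof is in Appendices C and D.

## 6 Influence of the Inner-Task Sample Size for Metric-Based Algorithms

The next two algorithms are not uniformly stable, but they satisfy Definition 2 under every $\tau$. In each case we bound the sum, over the $t$ support examples, of the change in loss caused by deleting that example. By exchangeability, the expected change from one deletion is at most this bound divided by $t$.

**Nearest neighbors.** Take any embedding and the zero-one loss, averaged over ties. If $u$ examples are tied for nearest, deleting one of them changes the loss by at most $1/u$. Other deletions change nothing. The sum is at most $1$, so $\beta\le2/m$.

**Prototypical networks.** Suppose there are $k$ classes, the embeddings lie in the unit ball, and an empty class has prototype $0$. Let the loss be $\Lambda$-Lipschitz in each prototype. Deleting an example from a class of size $u$ moves one prototype by at most $2/u$. The sum is at most $2k\Lambda$, so $\beta\le4k\Lambda/m$. This is the order obtained in [1, Lemma 4].

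**Corollary 5.** *Take either algorithm, with $k$ and $\Lambda$ fixed, and any $K$ embeddings. For every $\tau$, nested S/Q training has expected excess transfer error*

$$O\Big(\sqrt{\frac{\ln K\,\ln(em)}{(n+1)m}}\Big).$$

*For $n\ge1$, the meta-algorithm of Theorem 2 satisfies the same bound with probability $1-\zeta$, with $\ln(K(n+1))\ln(e/\zeta)$ in place of $\ln K$.*

This follows from (3) by optimizing $\eta$. It covers deep embeddings stored in finite precision, for which $\log_2K$ is the number of bits.

## 7 Conclusion

The stability profile determines the worst-case rate of meta-learning from episodes with one query. The sample-size free rate is optimal for unstable algorithms. For algorithms with hypothesis stability $O(1/m)$, all $nm$ examples count, up to a logarithm.

Three limitations remain. Our strategies sample from a Gibbs distribution on $\Theta$ at test time, which may be expensive. The parameter $\eta$ is tuned from a known bound on the profile. Finally, the lower bounds use constructed families, so particular architectures may admit faster rates.

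## A Proofs of Theorems 1 and 2

For a score $G=G^s+G^q$, put $\Phi(P)=-\eta^{-1}\ln\mathbb E_{\theta\sim P}\,e^{-\eta G(\theta)}$.

**Lemma 1.** *Suppose that, for each $\theta$, the risk $\mathcal Df_{j_0}$ is a sum $r^s+r^q$ of functions of $(\mathcal D,S_m)$ such that*

$$\mathbb E\,e^{\eta(r^s-G^s)}\le e^{\eta\mu},\qquad\mathbb E\big[e^{-\eta G^q}\mid\mathcal D,S_m\big]\le1-\eta r^q.\tag{4}$$

*Then $\mathcal R(A_P,\tau)\le\mathbb E\,\Phi(P)+\mu$ for every fixed $P$. Moreover, the output of meta-training satisfies*

$$\mathbb E\,\mathcal R(\hat A,\tau)\le\mathbb E_{\theta\sim Q}\mathbb E\,G(\theta)+\mu+\frac{\mathrm{KL}(Q\|P_1)}{\eta(n+1)}.$$

*Proof.* Let $P'\propto e^{-\eta G^s}P$. Then $\Phi=\Phi^s+\Phi^q$, where

$$\eta\Phi^s=-\ln\mathbb E_Pe^{-\eta G^s},\qquad\eta\Phi^q=-\ln\mathbb E_{P'}e^{-\eta G^q}.$$

By Jensen's inequality,

$$\eta(\mathbb E_{P'}r^s-\Phi^s)\le\ln\mathbb E_{P'}e^{\eta r^s}+\ln\mathbb E_Pe^{-\eta G^s}=\ln\mathbb E_Pe^{\eta(r^s-G^s)}.$$

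The right side has expectation at most $\eta\mu$. Since $P'$ does not depend on the query,

$$\mathbb E[\eta\Phi^q\mid\mathcal D,S_m]\ge-\ln(1-\eta\,\mathbb E_{P'}r^q)\ge\eta\,\mathbb E_{P'}r^q.$$

Adding the two bounds proves the first claim.

For the second, introduce an independent episode $n+1$. Each $P_i$ is independent of episode $i$, so the first claim applies to it. By telescoping and the Gibbs variational inequality,

$$\sum_{i=1}^{n+1}\Phi_i(P_i)=-\frac1\eta\ln\mathbb E_{P_1}e^{-\eta\sum_iG_i}\le\mathbb E_Q\sum_iG_i+\frac{\mathrm{KL}(Q\|P_1)}\eta .$$

Take expectations and divide by $n+1$. ∎

**Proof of Theorem 1.** For $j\ge j_0$ and $t\in B_j$, let $x=\eta\Delta_j(z_t)/b_j$. Since $|x|\le1/2$, we have $e^{-x-x^2}\le1-x$. Hence

$$\mathbb E\big[e^{-x-x^2}\mid\mathcal D,S_{t-1}\big]\le1-\frac{\eta}{b_j}\mathcal D\Delta_j\le e^{-\eta\mathcal D\Delta_j/b_j}.\tag{5}$$

Take $r^s=\sum_{j\ge\max\{j_0,1\}}\mathcal D\Delta_j$ and $r^q=\mathbf 1\{j_0=0\}\mathcal D\Delta_0$. Iterating (5) gives (4) with $\mu=0$.

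Since $\Delta_j^2\le|\Delta_j|$,

$$\mathbb E\,G(\theta)\le\mathcal R(A_\theta,\tau)+\sum_{j<j_0}\delta_j+\sum_{j\ge j_0}\frac{\eta\delta_j}{b_j}.\tag{6}$$

For $j<j_0$ we have $\eta2^{-j}>1/4$. For $j\ge j_0$ we have $\eta/b_j\le2\min\{1,\eta2^{-j}\}$. The two sums therefore total at most $4\Psi_{\delta(\theta)}(\eta)$, and Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Let $U$ be uniform on $\Theta$ and set $W_1=U$. With $e_i=e^{-\eta G_i}$, define

$$P_i=\frac{nW_i+U}{n+1},\qquad W_{i+1}\propto W_i\cdot\frac12\Big(1+\frac{e_i}{\mathbb E_{P_i}e_i}\Big).$$

The output runs $A_{P_I}$ with $I$ uniform on $\{1,\dots,n\}$.

Fix the comparator $\theta$. Put $B=\ln(K(n+1))>1$ and

$$Y_i=\ln\frac{e_i(\theta)}{\mathbb E_{P_i}e_i}=\eta\big(\Phi_i(P_i)-G_i(\theta)\big)\le B .$$

Let $\phi(y)=\ln\frac{1+e^y}2=\frac y2+\ln\cosh\frac y2$. Each normalizing constant in the update is at most $1+1/(2n)$. Since $W_{n+1}(\theta)\le1$, it follows that $\sum_i\phi(Y_i)\le\ln K+1/2$.

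For $y\le B$ we have $|\phi(y)|\le\min\{|y|,B\}$ and $\ln\cosh(y/2)\ge\min\{y^2,|y|\}/12$. With $\lambda=1/(12B)$, this gives $\lambda\phi(y)^2\le\ln\cosh(y/2)$. Therefore

$$e^{-\lambda\phi(y)}\le1-\lambda\phi(y)+\lambda^2\phi(y)^2\le1-\lambda y/2 .$$

Let $\bar Y_i$ be the mean of $Y_i$ given the earlier episodes. The last display shows that $\exp\big(\lambda\sum_i(\bar Y_i/2-\phi(Y_i))\big)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\zeta$,

$$\sum_i\bar Y_i\le2\ln K+1+24B\ln(1/\zeta)\le24B\ln(e/\zeta).$$

Lemma 1 gives $\mathcal R(A_{P_i},\tau)\le\mathbb E\,G(\theta)+\bar Y_i/\eta$. Average over $i$ and apply (6). ∎

## B Proof of Theorem 3

### B.1 Tasks with Shared Clues

Labels are $\pm1$, hypotheses take values in $[-1,1]$, and $l(h,(x,y))=(1-yh(x))/2$. This is the zero-one loss of a randomized classifier. Call $\mathbb E[yh(x)]$ the *gain*. A difference in transfer error is half the corresponding difference in gain.

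The construction has finitely many levels. Level $j$ is specified by:

- a width $w_j\in\{1,\dots,m+1\}$;
- a coverage $\gamma_j\in[0,1]$ and a bias $\kappa_j\in[0,1]$;
- a finite set $\Omega_j$ and the law of a random function $u:\Omega_j\to\{\pm1\}$.

Given hidden parameters $\omega_j\in\Omega_j$, a task is generated on a population of $N$ individuals.

1. Each individual $v$ receives an independent uniform label $y_v$.
2. Independently for each level $j$ and each $w_j$-subset $W$, the set $W$ is a *clue* with probability $\gamma_j/\binom m{w_j-1}$.
3. Each clue independently receives a function $u_W$ and a sign $\xi_W$ with conditional mean $\kappa_ju_W(\omega_j)$. Its message is $(u_W,\ \xi_W\prod_{v\in W}y_v)$. Every other subset has a blank message.
4. Each message, blank or not, is encoded in a finite abelian group. It is split into $w_j$ uniformly random summands, one for each member of $W$.

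The input $x_v$ lists the index $v$ and all summands given to $v$. The task is uniform on the $N$ pairs $(x_v,y_v)$.

A proper subset of the summands of a message is uniform and independent of that message. Thus the inputs of a set of individuals reveal the messages of its subsets, and otherwise only independent noise.

An episode contains a repeated individual with probability at most $(m+1)^2/N$. We compute as if there were no repeats. The resulting error vanishes as $N\to\infty$ and is absorbed by the slack in the bounds below.

Let $V_j(t)=\gamma_j\binom t{w_j}/\binom m{w_j-1}$ be the expected number of level-$j$ clues among $t$ individuals. Then

$$V_j(m+1)=\frac{\gamma_j(m+1)}{w_j},\qquad V_j(m)=\frac{\gamma_j(m-w_j+1)}{w_j},\qquad V_j(t+1)-V_j(t)\le\gamma_j\quad(t\le m).\tag{7}$$

A *query clue* is a clue that contains the query and has its other members in the support set. The expected number at level $j$ is $\gamma_j$. If $y$ is the query label, such a clue reveals $u_W$ and $\xi_Wy$.

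Let $\mathcal I$ consist of the training data and the test support set. With $u$ a fresh random function of level $j$, put

$$\alpha_j=\mathbb E\big|\mathbb E[u(\omega_j)\mid\mathcal I,u]\big|,\qquad\gamma=\sum_j\gamma_j,\qquad g=\sum_j\gamma_j\kappa_j .$$

**Lemma 2.** *For any learner, the event of no query clue contributes zero gain. The event of exactly one contributes at most $\sum_j\gamma_j\kappa_j\alpha_j$. The event of two or more contributes at most $\gamma g$.*

*Proof.* The query clues and their functions are independent of $(\mathcal I,\omega,y)$, and $y$ is uniform and independent of $(\mathcal I,\omega)$. Condition on $\mathcal I$, the query clues and their functions. The best gain is then the total variation distance between the laws of $(\xi_W)_W$ and $(-\xi_W)_W$.

With no clue this distance is zero. With one clue it is $\kappa_j|\mathbb E[u_W(\omega_j)\mid\mathcal I,u_W]|$.

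With several clues, reveal $\omega$ to the learner. The signs become independent, so the distance is at most the sum of their biases. Any given query clue is accompanied by another with probability at most $\gamma$. Summing over possible clues gives $\gamma g$. ∎

We also use two standard facts. The relative entropy $d(\kappa)$ of a sign with mean $\kappa$ from a uniform sign lies in $[\kappa^2/2,\kappa^2]$. Consequently, if a uniform sign is observed through conditionally independent signs with correlations $\kappa_i$, its posterior mean $\bar\theta$ satisfies

$$(\mathbb E|\bar\theta|)^2\le2\sum_i\kappa_i^2 .\tag{8}$$

Indeed, the mutual information is at least $\mathbb E\bar\theta^2/2$ and at most $\sum_i d(\kappa_i)$. If the list of correlations is random and independent of the sign, (8) holds with an expectation on the right.

### B.2 The Lower Bound

Let $k$ be the first index with $\delta_0+\dots+\delta_k\ge1$, so that this sum is at most $2$. Let $\Psi'$ be the part of $\Psi_\delta$ with $j\le k$, and choose $\eta$ with $\eta\Psi'(\eta)=L$.

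If $\eta\ge2^k$, then $\Psi'(\eta)\ge1$. Otherwise $\Psi_\delta(\eta)-\Psi'(\eta)\le\eta2^{-k}\le\Psi'(\eta)$. In both cases the rate in Theorem 3 is at most $3\Psi'(\eta)$. It suffices to prove a lower bound of order $\Psi'(\eta)$.

Use the levels $0\le j\le k$ with

$$w_j=\lfloor m2^{-j-1}\rfloor+1,\qquad\gamma_j=\delta_j/32,\qquad\kappa_j=\tfrac14\min\{1,\eta2^{-j}\}.$$

Then $\gamma\le1/16$ and $g=\Psi'(\eta)/128$.

Let $\Theta=\{\pm1\}^D$ with $D=\lfloor\log_2K\rfloor\ge\frac12\ln K$. Here and below, a family with fewer than $K$ members is padded with copies. Under $\tau_\theta$, every task has $\omega_j=\theta$ for all $j$, and $u$ is a uniformly random coordinate function.

**The family.** On a sample of size $t$, call a level-$j$ query clue *usable* if $t_j\le t$ and its other members are among the first $t_j$ examples. If exactly one clue $W$ is usable, $A_\theta$ predicts $u_W(\theta)\cdot\xi_Wy$. Otherwise it predicts $0$.

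The predictions at sizes $t_j$ and $t_{j+1}$ differ only if there is a level-$j$ query clue. This has probability at most $\delta_j/32$, and it never happens if $\delta_j=0$ or $j>k$. So every member has profile $\delta$ under every $\tau_\theta$.

A random $(w_j-1)$-subset of the support avoids the last $2^j-1$ positions with probability at least $1-2^j(w_j-1)/m\ge1/2$. Under $\tau_\theta$, the gain of $A_\theta$ is therefore at least $\frac12(1-\gamma)g\ge15g/32$.

**Any learner.** Draw $\theta$ uniformly. By (7),

$$\sum_jV_j(m+1)\kappa_j^2\le\sum_j2^{j+1}\gamma_j\kappa_j^2\le\frac{\eta\Psi'(\eta)}{256}=\frac L{256}.$$

Each clue concerns a given coordinate with probability $1/D$, and $\mathcal I$ is contained in $n+1$ episodes. Thus (8) gives

$$\alpha_j^2\le\frac{2(n+1)}D\cdot\frac L{256}\le\frac1{64}.$$

By Lemma 2, the gain of any learner is at most $(1/8+1/16)g=6g/32$. Its excess transfer error, averaged over $\theta$, is at least $9g/64$. ∎

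## C Proof of the Upper Bound in Theorem 4

We use one query per task and the profile (2). The main step is the following lemma.

**Lemma 3.** *For every $0<\eta\le b_J/2$ there is a score satisfying (4) such that, for all $\theta$,*

$$\mathbb E\,G(\theta)+\mu-\mathcal R(A_\theta,\tau)\le C\beta\eta\ln(e+\eta).$$

Assume the lemma. Using the better of this score and (1), Lemma 1 and (3) bound the expected excess transfer error by

$$\frac L\eta+C\beta\eta\,\ln\big(e+\min\{\eta,1/(\beta\eta)\}\big).$$

For $\eta>b_J/2$ this bound is trivial, because $\beta\eta\ge1/8$. Take $\eta^2=L/(\beta\ln(e+X))$. The minimum inside the logarithm is then at most $\sqrt{X\ln(e+X)}\le e+X$, and the upper bound follows.

*Proof of Lemma 3.* Let $j_1$ be the first index $j\ge1$ with $b_j\ge196\eta^2$. If there is none, or if $t_{j_1}\le m/2$, then $\max\{1,\eta\}^2\ge cm\ge c/\beta$. In that case score (1) suffices, by (3).

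Otherwise $j_1\ge j_0$. Put $t=t_{j_1}$ and $r=\mathcal Df_{j_1}$. We combine two estimates of $r$:

$$E_{\rm loo}=\frac1{t+1}\sum_{i=1}^{t+1}l\big(A(S_{t+1}^{\setminus i}),z_i\big),\qquad E_{\rm nest}=\sum_{j\ge j_1}\frac1{b_j}\sum_{i\in B_j}\Delta_j(z_i).$$

Here $\setminus i$ denotes deletion of $z_i$. Write $U=r-E_{\rm loo}$ and $Y=r-E_{\rm nest}$.

**The LOO estimate has small variance.** This is the classical argument of [9]. Let $r_i$ be the risk of $A(S_{t+1}^{\setminus i})$ and $c_i=r_i-l(A(S_{t+1}^{\setminus i}),z_i)$. Then $U$ is the average of $(r-r_i)+c_i$, and $\mathbb EU=0$.

Passing through the sample with both $z_i$ and $z_{t+1}$ deleted gives $\mathbb E(r-r_i)^2\le2\beta$.

For $i\ne i'$, let $c_i'$ be $c_i$ computed with $z_{i'}$ also deleted. Then $\mathbb E|c_i-c_i'|\le2\beta$. Moreover $\mathbb E[c_i'c_{i'}]=0$, because $c_i'$ does not depend on $z_{i'}$ and $c_{i'}$ is centered in $z_{i'}$. Hence $\mathbb E[c_ic_{i'}]\le2\beta$. Since $1/(t+1)\le2\beta$, we obtain $\mathbb EU^2\le12\beta$.

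**The nested estimate rarely errs by $1/\eta$.** Let $\psi(x)=\cosh x-1-x^2/2$. This function is convex and satisfies $\psi(\lambda x)\le\lambda^4\psi(x)$ for $0\le\lambda\le1$. Also $e^{|x|}\le C\psi(x)$ for $|x|\ge1/2$.

Write $Y=\sum_{j\ge j_1}Y_j$ by levels. Given $\mathcal D$ and $S_{t_j}$, the variable $Y_j$ is an average of $b_j$ independent centered variables bounded by $2$. Their variance $v$ is at most $\mathcal D|\Delta_j|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $\cosh(\sqrt{b_j}Y_j/2)$ is at most $e^{v/4}\le1+v$. Hence

$$\mathbb E\,\psi(\sqrt{b_j}Y_j/2)\le\delta_j\le8\beta b_j .$$

The weights $p_j=2^{-(j-j_1)/4}/7$ sum to less than $1$ and satisfy $2\eta\le p_j\sqrt{b_j}$. By convexity,

$$\mathbb E\,\psi(\eta Y)\le\sum_jp_j\Big(\frac{2\eta}{p_j\sqrt{b_j}}\Big)^48\beta b_j\le\frac{C\beta\eta^4}{b_{j_1}}\sum_{i\ge0}2^{-i/4}\le C\beta\eta^2 .$$

**The combined estimate.** Let $E=\max\{E_{\rm loo},\,E_{\rm nest}-1/\eta\}$, so that $\eta(r-E)=\min\{\eta U,\eta Y+1\}$.

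If this minimum is at most $3/2$, its exponential is at most $1+\eta U+\eta^2U^2$. Otherwise $\eta Y>1/2$, and its exponential is at most $C\psi(\eta Y)$. Both upper bounds are always nonnegative, so

$$\mathbb E\,e^{\eta(r-E)}\le1+C\beta\eta^2 .$$

Similarly,

$$\eta(E-E_{\rm loo})\le(\eta U-\tfrac12)_++(-\eta Y-\tfrac12)_+\le\eta^2U^2+C\psi(\eta Y),$$

which gives $\mathbb EE\le\mathbb Er+C\beta\eta$.

Now replace the terms $j\ge j_1$ of (1) by $E$. This estimate uses only examples that precede the remaining blocks. Hence (5) gives (4) with $\mu=C\beta\eta$.

As in (6), the omitted levels $j<j_0$ cost at most $C\beta\eta$ in total. Each level $j_0\le j<j_1$ costs $\eta\delta_j/b_j\le8\beta\eta$, and there are at most $C\ln(e+\eta)$ such levels. ∎

## D Proof of the Lower Bound in Theorem 4

We use the tasks of Appendix B.1 with two additions. First, a task is *active* with some probability, and otherwise it has no clues. Second, an active task has a *type*, which is written in all its inputs. The gain on an inactive task is zero, and we apply Lemma 2 conditionally on an active test task. Training tasks are revealed completely, so the bounds hold for every $q$.

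### D.1 Many Tasks

We first show that, for all $K\ge2$,

$$\mathcal E_q^{\rm sym}(\beta)\ge c\min\{\beta,\sqrt{\beta L}\}.\tag{9}$$

Let $\Theta=\{\pm1\}^D$ as before, and put $\epsilon=\frac14\min\{1,\sqrt{L/\beta}\}$. Under $\tau_\theta$ a task is active with probability $\beta/2$. It then has a uniform type $\iota\in[D]$ and a hidden sign $\omega$ with mean $\epsilon\theta_\iota$. There is one level, with $w=m+1$, $\gamma=\kappa=1$ and $u(\omega)=\omega$.

The algorithm $A_\theta$ predicts $\theta_\iota\cdot\xi_Wy$ when its sample and the query form a clue $W$, and it predicts $0$ otherwise. It is symmetric. It is $\beta$-stable because it predicts $0$ on inactive tasks. Its gain under $\tau_\theta$ is $\beta\epsilon/2$.

An active test task has exactly one query clue and no clue inside the support set. For uniform $\theta$, (8) bounds the expected absolute posterior mean of each coordinate by

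$$\sqrt{n\beta\epsilon^2/D}\le\sqrt{1/8}<1/2 .$$

By Lemma 2, every learner has gain at most $\beta\epsilon/4$. This proves (9), and with it the case $L\le\beta$.

### D.2 The Logarithm

Assume $\ln K\ge C_0\ln^3(e/\beta)$ and $X\ge X_0$, where $C_0$ and $X_0$ are large universal constants.

The aim is to let about $\ln X$ levels each use the whole stability budget, at different sample sizes. A level that has been switched on must then be very stable, which requires many narrow clues. So many clues would reveal $\theta$. We prevent this with a task-specific codeword that can be decoded when $\theta$ is known, but not otherwise.

**Parameters.** Put

$$k=\Big\lfloor\frac{\log_2X}{10}\Big\rfloor,\qquad\eta=\sqrt{\frac L{\beta k}},\qquad s_j=2^j\eta,\qquad p=\max\Big\{\frac1{n+1},\,4\beta s_k\Big\},\qquad\rho=\frac\beta p .$$

For large $X_0$ we have $k\ge32$, $\eta\ge X^{0.4}$, $2^k\le\eta^{1/4}$ and $\beta ks_k\le X^{0.1}\sqrt{k/X}\le1/4$. Hence $p\le1$, $\rho\le1$ and $ks_k\le m$.

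For $1\le j\le k$ take

$$w_j=\Big\lfloor\frac m{ks_j}\Big\rfloor+1,\qquad\gamma_j=\frac{\rho s_j}{16},\qquad\kappa_j=2^{-j-3}.$$

Then $\gamma\le1/32$ and $pg=\sqrt{\beta Lk}/128$. The quantity

$$a=\gamma_js_j\kappa_j^2=\frac{\rho\eta^2}{1024}=\frac L{1024kp}$$

does not depend on $j$. We claim that

$$\varepsilon:=4e^{-a/(9k)}\le\rho/1000.\tag{10}$$

If $p=1/(n+1)$, then $a=\ln K/(1024k)$. Since $X\le1/\beta$ and $\rho\ge\beta$, the claim follows from the assumption on $K$. Otherwise $\rho=1/(4s_k)$. Then $a\ge\eta^{3/4}/4096$ while $k\ln(4000/\rho)=O(\ln^2\eta)$, so the claim holds for large $X_0$.

Let $I_j=V_j(m)\,d(\kappa_j)$. By (7), $\gamma_jks_j/4\le V_j(m)\le\gamma_jks_j$, and so $I_j\ge ka/8\ge4a$. Set

$$F=\lceil e^{6a}\rceil,\qquad M_j=\lfloor e^{I_j-4a}\rfloor,\qquad\Omega_j=[F]\times[M_j],\qquad T=\lceil100(n+1)p\rceil .$$

At level $j$, the function $u$ is uniform among all sign functions on $\Omega_j$. Let $\Theta=[F]^{T\times k}$, so that

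$$\ln|\Theta|\le7ak\cdot101(n+1)p\le\ln K .$$

Under $\tau_\theta$ a task is active with probability $p$. It then draws a uniform type $\iota\in[T]$ and independent uniform $\nu_j\in[M_j]$. Its hidden parameters are $\omega_j=(\theta_{\iota j},\nu_j)$.

**Information densities.** For $\omega\in\Omega_j$ define

$$\sigma_t(\omega)=\sum_W\ln\big(1+\kappa_j\xi_Wu_W(\omega)\big),$$

where the sum is over level-$j$ clues among the first $t$ examples. For $\omega\ne\omega_j$, independence of the values of $u_W$ gives $\mathbb Ee^{\sigma_t(\omega)}=1$.

The variable $\sigma_t(\omega_j)$ is a sum of independent terms, one for each subset, each bounded by $2\kappa_j$ in absolute value. Its variance is at most $4\kappa_j^2V_j(m)\le4ka$. Bernstein's inequality gives

$$\Pr\big(|\sigma_t(\omega_j)-\mathbb E\sigma_t(\omega_j)|\ge a\big)\le2e^{-a/(9k)}.\tag{11}$$

By (7), its mean lies in $[I_j-2a,I_j]$ whenever $m-2s_j\le t\le m$.

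**The family.** On a sample of size $t$, the level-$j$ decoder of $A_{\theta'}$ returns the unique $\nu$ with $\sigma_t(\theta'_{\iota j},\nu)\ge I_j-3a$. It abstains if there is no such $\nu$ or more than one.

Let $\varphi_j(t)$ equal $0$ for $t\le m-2s_j$, equal $1$ for $t\ge m-s_j$, and be linear in between. Suppose the sample provides exactly one query clue $W$, of level $j$, and that level's decoder returns $\nu$. Then $A_{\theta'}$ predicts

$$\varphi_j(t)\,u_W(\theta'_{\iota j},\nu)\cdot\xi_Wy .$$

In every other case it predicts $0$. This algorithm is symmetric.

Fix $\tau_\theta$, an active task and $m-2s_j\le t\le m$. By Markov's inequality, some wrong candidate passes the threshold with probability at most $M_je^{3a-I_j}\le e^{-a}$. Together with (11), this shows that the following holds with probability at least $1-\varepsilon$: the decoder returns $\nu_j$ if $\theta'_{\iota j}=\theta_{\iota j}$, and abstains otherwise.

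Given the hidden parameters, the decoders are independent of the query clues. The gain of $A_\theta$ under $\tau_\theta$ is therefore at least

$$pg(1-\gamma)(1-2\varepsilon)\ge0.9\,pg.\tag{12}$$

**Every member is stable.** On an active task, deleting example $t$ can change the loss for three reasons.

1. The example belongs to a query clue. This has probability at most $\sum_j\gamma_j(w_j-1)/m\le\rho/16$.
2. A factor $\varphi_j$ changes. The intervals $[m-2s_j,m-s_j]$ have disjoint interiors and $\gamma_j/s_j=\rho/16$. The expected effect is thus at most $\sum_j\gamma_j(\varphi_j(t)-\varphi_j(t-1))\le\rho/16$.
3. A decoder with $\varphi_j(t-1)>0$ changes its output. The expected effect is at most $2\varepsilon\gamma\le\rho/16$.

Multiplying by $p$, every $A_{\theta'}$ has hypothesis stability at most $3\beta/16$ under every $\tau_\theta$.

**Any learner.** Draw $\theta$ uniformly and condition on an active test task. With probability at least $1-np/T\ge0.99$, no active training task has its type. On this event $\omega_j$ is uniform on $\Omega_j$, independently of the training tasks and of the other levels.

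Let $\pi$ be the posterior of $\omega_j$ given $\mathcal I$, and draw $\hat\omega\sim\pi$. Since a fresh $u$ has independent uniform values,

$$\Big(\mathbb E\Big|\sum_\omega\pi(\omega)u(\omega)\Big|\Big)^2\le\mathbb E\sum_\omega\pi(\omega)^2=\Pr(\hat\omega=\omega_j).$$

Given $\omega_j=\omega$, the level-$j$ clues in the support set have density $e^{\sigma_m(\omega)}$ with respect to the law in which their signs $\xi_W$ are uniform. Changing to that law and summing over $\omega$ gives

$$\Pr\big(\hat\omega=\omega_j,\ \sigma_m(\omega_j)\le I_j+a\big)\le\frac{e^{I_j+a}}{FM_j}\le2e^{-a}.$$

With (11) we get $\Pr(\hat\omega=\omega_j)\le\varepsilon$. By (10), $\alpha_j\le0.01+\sqrt\varepsilon\le0.05$.

Lemma 2 now bounds the gain of any learner by $(0.05+1/32)pg\le0.1\,pg$. Comparing with (12),

$$\mathcal E_q^{\rm sym}(\beta)\ge0.4\,pg\ge c\sqrt{\beta L\ln(e+X)}.\tag{13}$$

### D.3 The Remaining Range

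Let $X<X_0$, still with $\ln K\ge C_0\ln^3(e/\beta)$. The logarithm is now bounded, so it suffices to prove a lower bound of order $\min\{1,\sqrt{\beta L}\}$. If $L<X_0\beta$, this follows from (9).

Otherwise $L>1/(X_0\beta)$. Increasing $n$ cannot increase the minimax error, so increase it until the new value $L'$ lies in $[1/(2X_0\beta),\,1/(X_0\beta)]$. If $L'\ge X_0\beta$, apply (13), and otherwise apply (9). Either way the lower bound is at least $c\sqrt{\beta L'}$, which is bounded below by a universal constant. ∎
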